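# Optimal Control of a Diffusion-Wave Model in 1D: Critical Fractional Orders for Neumann-Neumann and Dirichlet-Neumann Waveform Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the fractional orders $\alpha\in(0,2)$ for which relaxation can always make Neumann-Neumann and Dirichlet-Neumann waveform relaxation (NNWR, DNWR) converge for a distributed optimal control problem. The setting is one-dimensional and continuous in time and space, with piecewise constant diffusion coefficients and constant real relaxation parameters. For NNWR with three or more subdomains the critical order is exactly $1$. For DNWR and NNWR with two subdomains it is $\alpha_*=1.5409\ldots$, given by an explicit transcendental equation. Up to and including the critical order, a small relaxation parameter gives convergence on every decomposition. Above it, for every time window and every regularization parameter, there are decompositions on which all nonzero choices of the state and adjoint parameters give divergence. For $1<\alpha<2$ and two subdomains of unequal scaled lengths, we also find the exact exponential rate of DNWR, with the best common parameter, as the regularization vanishes.

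## 1. Introduction

Our starting point is the paper of Sana and Mandal [1] on DNWR and NNWR for optimal control of subdiffusion and diffusion equations, $0<\alpha\le1$. Assuming that the discrete time matrix is diagonalizable, they bound the errors in terms of $\lambda=\min_j\Re\sqrt{\lambda_j}$, where the $\lambda_j$ are its eigenvalues. Their NNWR experiments show almost no dependence on $\alpha$. We ask how far in $\alpha$ a convergence theory for these algorithms can go.

Without control, there is no obstruction below $\alpha=2$. Both algorithms converge superlinearly on bounded time windows for the heat equation [2], and recent $L^2$ estimates for DNWR are given in [3]. Superlinear convergence holds for all $0<\alpha<2$ and becomes faster as $\alpha$ increases [4]. With control, substructuring methods have been analyzed for elliptic equations [5, 6] and for decompositions in time of parabolic equations [7]. Robin waveform relaxation for time-periodic parabolic control is treated in [8]. We know of no corresponding analysis for diffusion-wave control.

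The control problem turns out to have two thresholds. Fix any time window and any regularization parameter. In the table, "yes" means that every decomposition admits convergent parameters. "No" means that on some decomposition every nonzero choice of parameters diverges, even if they differ between state and adjoint and between interfaces.

| Order | DNWR and NNWR, two subdomains | NNWR, any given $N\ge3$ |
|---|---|---|
| $0<\alpha\le1$ | yes | yes |
| $1<\alpha\le\alpha_*$ | yes | no |
| $\alpha_*<\alpha<2$ | no | no |

In this sense the range of orders in [1] is maximal for multi-subdomain NNWR, while for DNWR it extends exactly to $\alpha_*$. For $\alpha>1$ we also show that the continuous counterpart of $\lambda$ is at least $(4\sigma)^{-1/4}\sqrt{\sin(\alpha\pi/2)}$, where $\sigma$ is the regularization parameter, and that this bound is asymptotically exact as $\sigma\to0$.

A Fourier analysis on the whole time axis cannot establish divergence on a bounded window. The uncontrolled iteration also has unstable Fourier modes, and yet it converges. We therefore produce actual eigenvalues, using Fredholm determinants. The mechanism in Section 7 is a feedback loop between forward and backward waves, akin to Kulikovskii's global instability [9]. Our use of a singularity of the symbol is in the spirit of Widom [10], and the study of limiting spectra by logarithmic potentials goes back to the Toeplitz literature [10, 11].

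Section 2 states the model, and Sections 3 and 4 describe the algorithms. Section 5 contains the auxiliary results, and Section 6 defines $\alpha_*$. The main theorems for DNWR and NNWR are in Sections 7 and 8.

## 2. Optimal control of a fractional model

Let $0<\alpha<2$ and $T,\sigma>0$. The interval $\Omega$ is split into $N$ subdomains $\Omega_i=(x_{i-1},x_i)$ of lengths $\ell_i$, with constant $\kappa=\kappa_i>0$ on $\Omega_i$. We call $h_i=\ell_i/\sqrt{\kappa_i}$ the *scaled lengths*.

Let $I^\alpha$ be the Riemann-Liouville integral on $L^2(0,T)$, which is compact and quasinilpotent. Then $D=(I^\alpha)^{-1}$ is the fractional derivative with zero initial data. Its adjoint $D^*=\mathcal RD\mathcal R$, where $\mathcal Rv(t)=v(T-t)$, is the right-sided derivative with zero final data. For every $\mu\in\mathbb C$, the operator $(D+\mu)^{-1}$ is the causal convolution with transfer function $(s^\alpha+\mu)^{-1}$.

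We minimize $\frac12\|y-y_Q\|^2+\frac\sigma2\|u\|^2$, with norms in $L^2((0,T)\times\Omega)$, subject to $Dy=(\kappa y_x)_x+f+u$ and $y=0$ on $\partial\Omega$. The optimality conditions are $\sigma u=-p$ and $D^*p=(\kappa p_x)_x+y-y_Q$, with $p=0$ on $\partial\Omega$.

Put $\beta=\sigma^{-1/2}$ and rename $\beta p$ as $p$. The errors $X=(y,p)$ then satisfy

$$
\mathbb LX=(\kappa X_x)_x,\qquad \mathbb L=\mathbb D+\beta\mathbb J,\qquad
\mathbb D=\begin{pmatrix}D&0\\0&D^*\end{pmatrix},\quad \mathbb J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.\tag{2.1}
$$

Rescaling time gives the unitary equivalence

$$
\varepsilon\,\mathbb L_{T,\beta}\cong\mathbb L_{\varepsilon^{-1/\alpha}T,\ \varepsilon\beta},\qquad\varepsilon>0.\tag{2.2}
$$

## 3. The Dirichlet-Neumann Waveform Relaxation algorithm

Let $N=2$, and let $\Theta=\operatorname{diag}(\theta,\phi)$ hold the real relaxation parameters of the state and the adjoint. Given the interface error $\Pi^{(k-1)}$, solve (2.1) first on $\Omega_1$ and then on $\Omega_2$, with zero outer boundary values and

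$$
X_1(x_1)=\Pi^{(k-1)},\qquad \kappa_2\partial_xX_2(x_1)=\kappa_1\partial_xX_1(x_1).
$$

The update is $\Pi^{(k)}=\Theta X_2(x_1)+(I-\Theta)\Pi^{(k-1)}$. Solving in $x$, as in [1], gives

$$
\Pi^{(k)}=\bigl(I-\Theta\,\mathcal S(\mathbb L)\bigr)\Pi^{(k-1)},\tag{3.1}
$$

where, with the principal root $w=\sqrt z$,

$$
\mathcal S=1+F,\qquad F(z)=\sqrt{\kappa_1/\kappa_2}\,\coth(h_1w)\tanh(h_2w).
$$

Functions of $\mathbb L$ are defined in Section 5.

We write $\rho(\Theta)$ for the spectral radius in $L^2$ of the operator in (3.1). If $\rho<1$, all errors decay geometrically. If $\rho>1$, the uniform boundedness principle gives initial errors with $\limsup_k\|\Pi^{(k)}\|^{1/k}>1$.

## 4. The Neumann-Neumann Waveform Relaxation algorithm

Let $N\ge2$. First solve (2.1) on all subdomains with Dirichlet values $\Pi^{(k-1)}_i$ at the interfaces $x_i$. Then solve (2.1) for corrections $\Xi_i$ whose outward flux at each interface is the sum of the two outward fluxes from the first step. Outer boundary values are zero in both steps. The update is

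$$
\Pi_i^{(k)}=\Pi_i^{(k-1)}-\operatorname{diag}(\theta_i,\phi_i)\bigl(\Xi_i(x_i)+\Xi_{i+1}(x_i)\bigr).
$$

This is again (3.1). Now $\Theta$ is the diagonal matrix of all $2(N-1)$ parameters, and $\mathcal S=MS$ is a product of symmetric tridiagonal matrices:

$$
\begin{aligned}
S_{ii}&=w\bigl(\sqrt{\kappa_i}\coth h_iw+\sqrt{\kappa_{i+1}}\coth h_{i+1}w\bigr),& S_{i-1,i}&=-\frac{w\sqrt{\kappa_i}}{\sinh h_iw},\\
M_{ii}&=\frac1w\Bigl(\frac{t_i}{\sqrt{\kappa_i}}+\frac{t_{i+1}}{\sqrt{\kappa_{i+1}}}\Bigr),& M_{i-1,i}&=\frac1{w\sqrt{\kappa_i}\sinh h_iw}.
\end{aligned}\tag{4.1}
$$

Here $t_i=\tanh h_iw$ for $i=1,N$, and $t_i=\coth h_iw$ otherwise. For $N=2$ this gives $\mathcal S=2+F+1/F$.

For both algorithms $\mathcal S(\infty)$ is positive and diagonal. The parameters chosen in [1] are $\Theta=\mathcal S(\infty)^{-1}$.

## 5. Auxiliary Results

Put

$$
\gamma=\frac\pi2\max(\alpha,1),\qquad c=\cos\gamma\le0,\qquad \lambda_\alpha=\Bigl(\frac{\beta\sin\gamma}2\Bigr)^{1/2}.
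$$

**Lemma 5.1.** *The operator $\mathbb L$ has compact resolvent, and its eigenvalues lie in*

$$
\mathcal H=\Bigl\{z:\ |\Im z|\ge\beta,\quad \Re z\ge\cot\gamma\,\sqrt{(\Im z)^2-\beta^2}\Bigr\}.
$$

*They satisfy $|\arg z|\le\gamma$ and $\Re\sqrt z\ge\lambda_\alpha$. For each $\gamma'\in(\gamma,\pi)$, we have $\|(z-\mathbb L)^{-1}\|\le C/|z|$ on $|\arg z|\ge\gamma'$.*

*Proof.* Plancherel's theorem gives the resolvent bound for $\mathbb D$. A Neumann series transfers this bound, and compactness, to $\mathbb L$ for large $|z|$. It remains to locate the eigenvalues.

Let $(D-z)y=-\beta p$ and $(D^*-z)p=\beta y$, with $\|y\|=1$. Put $n=\|Dy\|$ and $m=\Re\langle Dy,y\rangle$. Then

$$
\beta^2=-\langle(D-z)y,(D-\bar z)y\rangle=-(n^2-2mz+z^2),
$$

so $z=m\pm i\sqrt{n^2-m^2+\beta^2}$.

For $\Re s\ge0$ and $\mu>0$,

$$
|s^\alpha+\mu|^2\ge|s|^{2\alpha}+2c\mu|s|^\alpha+\mu^2\ge(1+c)(|s|^{2\alpha}+\mu^2).
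$$

Extend $g=(D+\mu)y$ by zero beyond $T$. By causality, $y$ and $Dy$ are restrictions of the functions with Laplace transforms $\hat g/(s^\alpha+\mu)$ and $s^\alpha\hat g/(s^\alpha+\mu)$. Hence

$$
(1+c)(n^2+\mu^2)\le\|g\|^2=n^2+2\mu m+\mu^2.
$$

Taking $\mu=n$ gives $m\ge cn$, and therefore $z\in\mathcal H$. Finally, by Cauchy-Schwarz,

$$
2(\Re\sqrt z)^2=|z|+m\ge\sqrt{n^2+\beta^2}+cn\ge\beta\sin\gamma.\qquad∎
$$

Thus $\mathbb L$ is invertible and sectorial. Let $\Sigma=\{|z|\ge\beta/2,\ |\arg z|\le\gamma'\}$. For a scalar or matrix function $f$, holomorphic off $(-\infty,0]$ and with $f-f(\infty)=O(|z|^{-1/2})$ in $\Sigma$, set

$$
f(\mathbb L)=f(\infty)+\frac1{2\pi i}\int_{\partial\Sigma}\bigl(f(z)-f(\infty)\bigr)\otimes(z-\mathbb L)^{-1}dz.
$$

We use two standard properties of this calculus [12, Ch. 2].

- **(F1)** The operator $f(\mathbb L)-f(\infty)$ is compact. The spectrum of $f(\mathbb L)$ is the union of the spectra of $f(z)$ over $z\in\operatorname{spec}\mathbb L\cup\{\infty\}$. The matrix case follows from the scalar case by Cramer's rule.
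- **(F2)** If $f_n\to f$ pointwise on $\Sigma\cup\{\infty\}$ and $|f_n-f_n(\infty)|\le C|z|^{-1/2}$, then $f_n(\mathbb L)\to f(\mathbb L)$ in norm. This is dominated convergence.

**Lemma 5.2.** *Let $\mathcal S_n$ be symbols of a fixed size, with $\mathcal S_n(\infty)$ positive and diagonal. Suppose that $\nu_n\mathcal S_n(\mathbb L)\to K$ in norm, where $\nu_n>0$ and $K$ is compact. Let $\mathcal P$ be a linear space of relaxation matrices. Assume that $\Theta K$ has an eigenvalue with negative real part for every nonzero $\Theta\in\mathcal P$ with nonnegative entries. Then, for all large $n$, we have $\rho(\Theta)>1$ for every nonzero $\Theta\in\mathcal P$.*

*Proof.* If $\Theta$ has a negative entry, then $I-\Theta\mathcal S_n(\infty)$ has an eigenvalue greater than $1$ of infinite multiplicity. It remains in the spectrum under compact perturbations.

If the lemma failed, there would therefore be nonzero $\Theta_n\ge0$ with $\rho(\Theta_n)\le1$ along a subsequence. We may assume $\Theta_n/\|\Theta_n\|\to\Theta$. Isolated eigenvalues of finite multiplicity persist under small perturbations in norm [13, §IV.3]. So $\Theta_n\mathcal S_n(\mathbb L)$ eventually has an eigenvalue with negative real part, which forces $\rho(\Theta_n)>1$. ∎

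For the rest of this section let $1<\alpha<2$. Then $I^{\alpha/2}$ is Hilbert-Schmidt, so $I^\alpha$ and $\mathbb L^{-1}$ are of trace class. Recall that $\det(I+K)$ is multiplicative and continuous in the trace norm $\|\cdot\|_1$. It equals $\prod_j(1+\nu_j)$, taken over the eigenvalues of $K$, and its modulus is at most $e^{\|K\|_1}$ [14, Ch. 3].

For $m\times m$ matrices $B_1,B_2$, put $\mathcal B=\operatorname{diag}(B_1,B_2)$ and

$$
d(B_1,B_2)=\det\bigl(I+\beta^2(D+B_1)^{-1}(D^*+B_2)^{-1}\bigr).
$$

We have the factorization

$$
I+\mathcal B\mathbb L^{-1}=\bigl(I+\beta\mathbb J(\mathbb D+\mathcal B)^{-1}\bigr)\bigl(I+\mathcal B\mathbb D^{-1}\bigr)\bigl(I+\beta\mathbb J\mathbb D^{-1}\bigr)^{-1}.
$$

The middle factor has determinant $1$, since $\mathcal B\mathbb D^{-1}$ is quasinilpotent. Taking Schur complements in the other two gives

$$
\det(I+\mathcal B\mathbb L^{-1})=d(B_1,B_2)/d(0,0).\tag{5.1}
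$$

**Lemma 5.3.** *Let $1<\alpha<2$, and let $B_1,B_2$ be positive semidefinite and not both zero. Then $\mathcal B\mathbb L^{-1}$ has an eigenvalue with negative real part.*

*Proof.* As $\mu\to+\infty$,

$$
\|(D+\mu)^{-1}\|_{HS}^2\le\frac T{2\pi}\int_{\mathbb R}|(i\omega)^\alpha+\mu|^{-2}d\omega\to0.
$$

Let $P_j$ be the orthogonal projection onto $\ker B_j$. The eigenvalues $\pi_1,\dots,\pi_m$ of $P_1P_2$ lie in $[0,1]$, and at least one is zero. Therefore

$$
0<\lim_{r\to+\infty}d(rB_1,rB_2)=\prod_{k=1}^m\det\bigl(I+\beta^2\pi_kI^\alpha(I^\alpha)^*\bigr)<d(0,0).
$$

By (5.1), the eigenvalues $\nu_j$ of $\mathcal B\mathbb L^{-1}$ satisfy $\prod_j|1+r\nu_j|<1$ for large $r>0$. So some $\Re\nu_j$ is negative. ∎

The next lemma shows that the curved part of $\partial\mathcal H$ cannot be improved. It is needed only for Theorems 7.5 and 8.3.

**Lemma 5.4.** *Let $1<\alpha<2$, and let $\Gamma$ consist of the points*

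$$
z_\pm(n)=n\cos\gamma\pm i\sqrt{1+n^2\sin^2\gamma},\qquad n\ge0.
$$

*For each $\zeta\in\Gamma$, we have $\operatorname{dist}(\zeta,\beta^{-1}\operatorname{spec}\mathbb L)\to0$ as $\beta T^\alpha\to\infty$.*

*Proof.* By (2.2), take $\beta=1$. Suppose that a disc around $\zeta$ contains no eigenvalue along a sequence $T\to\infty$. Put $U_T(z)=T^{-1}\log|\det(I-z\mathbb L^{-1})|$.

*Step 1: a limit exists.* The operator $(D+1)^{-1}$ is the square of the causal convolution with transfer function $(s^\alpha+1)^{-1/2}$, whose kernel is in $L^2(0,\infty)$. Hence $\|(\mathbb D+1)^{-1}\|_1\le CT$.

Since $\mathbb J^*\mathbb L-I$ is skew-adjoint, $\|\mathbb L^{-1}\|\le1$, and so $\|(\mathbb D+1)\mathbb L^{-1}\|\le3$. Thus $\|\mathbb L^{-1}\|_1\le CT$ and $U_T\le C|z|$, while $U_T(0)=0$.

By compactness of subharmonic functions [15, Thm. 4.1.9], a subsequence converges in $L^1_{\rm loc}$ to a subharmonic $U\le C|z|$. Near $\zeta$, and on the connected open set $O=\mathbb C\setminus\mathcal H$, the limit is harmonic and the convergence is locally uniform.

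*Step 2: a comparison function.* Define

$$
U_0(z)=\frac1{2\pi}\int_{\mathbb R}\sum_\pm\log\Bigl|1-\frac z{z_\pm(|\omega|^\alpha)}\Bigr|\,d\omega.
$$

This is the potential of a positive measure with support $\Gamma$. So it is harmonic off $\Gamma$, but not near $\zeta$.

For $n=|\omega|^\alpha\ge2|z|$, the integrand is $O(|z|/n)$. For smaller $n$ use $|z-z_\pm(n)|\ge|c|\,|n-\Re z/c|$, noting that the singularities of $\log\bigl||\omega|^\alpha-\xi\bigr|$ are uniformly integrable in $\xi\in\mathbb R$. It follows that $U_0$ is continuous, and that $U_0\ge-C|z|^{1/\alpha}\log|z|$ for $|z|\ge2$.

*Step 3: $U=U_0$ on $O$.* We use the Kac-Murdock-Szegő theorem [16]. If $k\in L^1(\mathbb R)$ is even, $0\le\hat k\in L^1$, and $K_T$ is convolution with $k$ on $(0,T)$, then

$$
T^{-1}\log\det(I+K_T)\to\frac1{2\pi}\int_{\mathbb R}\log(1+\hat k)\,d\omega.
$$

For $\mu>0$, let $g$ be the kernel of $G=(D+\mu)^{-1}$. It lies in $L^1\cap L^2$, because its Fourier transform is in $H^1$. Take $\hat k=|\hat g|^2$. Then $K_T-GG^*$ is nonnegative, with trace $\int_0^T\!\int_t^\infty g^2=o(T)$. Therefore

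$$
T^{-1}\log d(\mu,\mu)\to\frac1{2\pi}\int_{\mathbb R}\log\bigl(1+|(i\omega)^\alpha+\mu|^{-2}\bigr)d\omega.
$$

The function $\log\frac{s^\alpha+\mu}{s^\alpha+1}$ is $O(|s|^{-\alpha})$ in $\Re s\ge0$, so its integral over the imaginary axis vanishes by Cauchy's theorem. Also $(\mu+z_+)(\mu+z_-)=|(i\omega)^\alpha+\mu|^2+1$.

With (5.1), these facts show that $U-U_0$ is constant on the negative real axis. Its value at $0$ shows that the constant is zero. As $U-U_0$ is even in $\Im z$, its normal derivative vanishes there too. Hence $U=U_0$ on $O$.

*Step 4: $U=U_0$ off $\Gamma$.* A connected set with more than one point is non-thin at each point of its closure [17, Thm. 3.8.3]. Thus $U(z)=\limsup_{O\ni z'\to z}U(z')=U_0(z)$ on $\partial\mathcal H$.

Each of the two components of $\mathcal H$ lies in a sector of opening $\gamma<\pi$. In their interiors, $U-U_0$ is subharmonic and at most $C(1+|z|)$. The Phragmén-Lindelöf principle gives $U-U_0\le0$ there.

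So $U-U_0$ is subharmonic on the connected set $\mathbb C\setminus\Gamma$ and attains its maximum on $O$. It therefore vanishes off $\Gamma$. This makes $U_0$ harmonic near $\zeta$, a contradiction. ∎

## 6. The Critical Order

Define $q_*\in(0,\frac12)$ and $\alpha_*$ by

$$
q_*\cosh\bigl(q_*(\pi+\arccos q_*)\bigr)=1,\qquad \alpha_*=\frac4\pi\operatorname{arccot}q_*.\tag{6.1}
$$

The left side of the first equation is increasing on $(0,\frac12)$, and the proof below shows that a root exists. Numerically, $q_*=0.37703\ldots$ and $\alpha_*=1.5409\ldots$. The inequality $q_*<\frac12$ implies $\alpha_*>\frac43$.

Let $\psi(w)=w\coth w$ and $V_\alpha=\{w\ne0:|\arg w|\le\alpha\pi/4\}$.

**Lemma 6.1.**

1. *If $w\in V_{\alpha_*}$ and $\Im w\ge0$, then $0\le\arg\psi(w)\le\pi/2$.*
2. *If $\alpha_*<\alpha<2$, then $\arg\psi$ attains its maximum over $V_\alpha$ at exactly one point $w_0$. At this point $\arg w_0=\alpha\pi/4$, $\psi'(w_0)\ne0$ and $\Re\psi(w_0)<0$.*

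*Proof.* For $2w=\xi+i\eta$ with $\xi>0$,

$$
\arg\psi=\arg w-\arctan\frac{\sin\eta}{\sinh\xi},\qquad
\Re\psi=\frac{\xi\sinh\xi+\eta\sin\eta}{2(\cosh\xi-\cos\eta)}.\tag{6.2}
$$

For $\eta\ge0$ we have $\sin\eta/\sinh\xi\le\eta/\xi$, so $\arg\psi\ge0$.

On the ray $\xi=q\eta$ with $\eta>0$, the sign of $\Re\psi$ is that of $e_q(\eta)=q\sinh(q\eta)+\sin\eta$. This function increases with $q$. It is positive for $q=\frac12$, since $\sinh(\pi/2)>2$, and it is negative at $3\pi/2$ for small $q$.

The least $q$ with $e_q\ge0$ therefore lies in $(0,\frac12)$. For this $q$ there is a double zero $\eta$, which lies in $(\pi,2\pi)$ because $e_q(\eta+2\pi)>e_q(\eta)$. At this zero,

$$
\sin\eta=-q\sinh q\eta,\qquad\cos\eta=-q^2\cosh q\eta.
$$

Adding squares gives $q\cosh q\eta=1$, and then $\eta=\pi+\arccos q$. So $q=q_*$. This proves part 1, and shows that $\arg\psi$ exceeds $\pi/2$ somewhere in $V_\alpha$ when $\alpha>\alpha_*$.

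By (6.2), such values require $\eta>0$ and $\sin\eta<0$. For any such fixed $\eta$, the function $\arg\psi$ has negative derivative in $\xi$. So the maximum lies on the ray $\xi=q\eta$ with $q=\cot(\alpha\pi/4)$, and $\psi'\ne0$ there.

It remains to maximize $-\sin\eta/\sinh q\eta$. By periodicity of the numerator, we may restrict to $(\pi,2\pi)$. There the logarithm of this function has second derivative

$$
-\csc^2\eta+q^2\operatorname{csch}^2q\eta\le-1+\eta^{-2}<0,
$$

so the maximizer is unique. ∎

## 7. Convergence and divergence of Dirichlet-Neumann Waveform Relaxation

**Theorem 7.1 (Convergence of DNWR).** *Let $0<\alpha\le\alpha_*$, and put $\bar F=\sqrt{\kappa_1/\kappa_2}\coth(h_1\lambda_\alpha)\coth(h_2\lambda_\alpha)$. For every $T$ and every $0<\theta\le(1+\bar F)^{-2}$, DNWR satisfies $\rho(\theta I)\le\sqrt{1-\theta}$.*

*Proof.* The function $F$ is a positive multiple of $\psi(h_1w)/\psi(h_2w)$. By Lemmas 5.1 and 6.1, we have $\Re F\ge0$ and $|F|\le\bar F$ on $\operatorname{spec}\mathbb L\cup\{\infty\}$. Hence

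$$
|1-\theta(1+F)|^2\le1-2\theta+\theta^2(1+\bar F)^2\le1-\theta,
$$

and (F1) concludes the proof. ∎

To prove divergence, we let $h_1\to0$. The normalized symbol then tends to $f_{h_2}$, where $f_b(z)=\tanh(b\sqrt z)/\sqrt z$. The eigenvalue problem for this limit is a Robin problem.

Let $A_r=-d^2/dx^2$ on $(0,1)$, with $v(0)=0$ and $v'(1)+rv(1)=0$. Write $[u,v]=\int uv$, without conjugation, and $(u\otimes l)v=[l,v]u$. Let $g_r(t)$ be the operator-valued convolution kernel of $(D+A_r)^{-1}$. Put $r_0=-\psi(w_0)$, so that $\Re r_0>0$.

**Lemma 7.2.** *Let $\alpha_*<\alpha<2$. For $r$ near $r_0$,*

$$
g_r(t)=\frac{e^{s(r)t}}{\alpha s(r)^{\alpha-1}}\,v_r\otimes v_r+k_r(t).
$$

*Here $s(r)$ is holomorphic and nonconstant, with $s(r_0)\in i(0,\infty)$. The function $v_r$ is a multiple of $\sinh(s(r)^{\alpha/2}x)$, depends continuously on $r$, and satisfies $[v_r,v_r]=1$.*

*For fixed $\tau_0\in[0,1)$ and $r$ near $\tau_0r_0$, the exponential term is absent and $g_r=k_r$. In both cases, uniformly in $r$ and in Hilbert-Schmidt norm, $k_r$ is bounded and*

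$$
k_r(t)=-\frac{t^{-\alpha-1}}{\Gamma(-\alpha)}A_r^{-2}+O(t^{-2\alpha-1}),\qquad t\to\infty.\tag{7.1}
$$

*Proof.* Let $x_<$ and $x_>$ be the smaller and larger of $x,x'$. The resolvent $R(z)=(A_r+z)^{-1}$ has the kernel

$$
\frac{\sinh(wx_<)\,\bigl(w\cosh w(1-x_>)+r\sinh w(1-x_>)\bigr)}{w\sinh w\;(\psi(w)+r)}.\tag{7.2}
$$

For large $w$ in a closed subsector of $\Re w>0$, this is $O(|w|^{-1}e^{-|x-x'|\Re w})$. Consequently

$$
\|R(s^\alpha)\|=O(|s|^{-\alpha}),\qquad\|R(s^\alpha)\|_{HS}=O(|s|^{-3\alpha/4}).\tag{7.3}
$$

The second bound is integrable at infinity, since $\alpha>4/3$.

By Lemma 6.1, the only zero of $\psi+r_0$ in $V_\alpha\cup\{0\}$ is the simple zero $w_0$. The function $\psi+\tau_0r_0$ has no zero there. Indeed, for $\tau_0>0$ a zero would be a second maximizer of $\arg\psi$, and $\psi$ itself has only nonzero imaginary zeros.

Since $\psi\to\infty$, these counts persist for nearby $r$ and in the slightly larger sector $w=s^{\alpha/2}$, $|\arg s|\le\pi/2+\delta$. Call the zero $w(r)$, and set $s(r)=w(r)^{2/\alpha}$.

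In the inversion formula $g_r(t)=\frac1{2\pi i}\int e^{st}R(s^\alpha)\,ds$, move the contour to the rays $\arg s=\pm(\pi/2+\delta)$. By (7.2), the residue of $R$ at its simple pole is a multiple of $\sinh(wx)\otimes\sinh(wx)$. It is also a projection, so it equals $v_r\otimes v_r$. This gives the exponential term.

The remaining integral is $k_r$, and it is bounded by (7.3). Inserting $R(z)=A_r^{-1}-zA_r^{-2}+z^2A_r^{-2}R(z)$ and using Hankel's formula gives (7.1). ∎

**Lemma 7.3.** *Let $\alpha_*<\alpha<2$ and $T,\sigma>0$. There is $b_0>0$ such that $\operatorname{diag}(\theta,\phi)f_b(\mathbb L)$ has an eigenvalue with negative real part whenever $0<b\le b_0$ and $\theta,\phi\ge0$ are not both zero.*

*Proof.* Suppose there are counterexamples with $b_n\to0$. The map $(y,p)\mapsto(\mathcal Rp,-\mathcal Ry)$ commutes with $\mathbb L$ and exchanges $\theta$ and $\phi$. So we may assume

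$$
\Theta_n=\operatorname{diag}(1,\tau_n),\qquad\tau_n\to\tau_0\in[0,1].
$$

Since $f_b(z)=bf_1(b^2z)$, the scaling (2.2) lets us assume instead that

$$
b=1,\qquad T=T_n\to\infty,\qquad\beta=\beta_0T^{-\alpha}\quad\text{with }\beta_0>0\text{ fixed}.
$$

Choose a small disc $Q\subset\{\Re r>0\}$ centred at $r_0$, so that Lemma 7.2 applies to $r$ and $\tau_nr$ for all $r\in Q$ and large $n$. Both open sets $Q_\pm=\{r\in Q:\pm\Re s(r)>0\}$ are nonempty.

The operators $G_1=(D+A_r)^{-1}$ and $G_2=(D^*+A_{\tau_nr})^{-1}$ are Hilbert-Schmidt on $L^2((0,T)\times(0,1))$ and holomorphic in $r$. Put

$$
d_n(r)=\det(I+\beta^2G_1G_2).
$$

*Step 1: $d_n$ has no zero in $Q$.* A zero gives $y\neq0$ with $y=-\beta G_1p$, where $p=\beta G_2y$. By (7.3) and Plancherel's theorem, $X=(y,p)$ has $\mathbb LX$ and $X_{xx}$ in $L^2$. It satisfies

$$
\mathbb LX=X_{xx},\qquad X(0)=0,\qquad\xi:=X_x(1)=-r\Theta_nX(1).
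$$

Expand $X$ in the functions $\sqrt2\sin(\omega_mx)$, where $\omega_m=(m-\frac12)\pi$. The coefficients are $\sqrt2\sin(\omega_m)(\mathbb L+\omega_m^2)^{-1}\xi$. Hence $\xi\ne0$ and

$$
X(1)=\sum_{m\ge1}2(\mathbb L+\omega_m^2)^{-1}\xi=f_1(\mathbb L)\xi.
$$

So $-1/r$ is an eigenvalue of $\Theta_nf_1(\mathbb L)$, contrary to our assumption.

*Step 2: $T^{-1}\log|d_n|\to0$ on $Q$.* Put $(s_1,v_1)=(s(r),v_r)$. If $\tau_0=1$, also put $(s_2,v_2)=(s(\tau_nr),v_{\tau_nr})$. When $s_j$ is defined and $\Re s_j>0$, use

$$
e^{s_jt}\mathbf 1_{t>0}=e^{s_jt}-e^{s_jt}\mathbf 1_{t<0}
$$

to write $G_j=W_j+e_j\,u_j\otimes l_j$, where

$$
e_j=\frac{e^{s_jT}}{\alpha s_j^{\alpha-1}},\qquad
\begin{aligned}u_1&=e^{-s_1(T-t)}v_1,&l_1&=e^{-s_1t}v_1,\\u_2&=e^{-s_2t}v_2,&l_2&=e^{-s_2(T-t)}v_2.\end{aligned}
$$

In all other cases put $W_j=G_j$ and $e_j=0$.

The time kernels of the $W_j$ are uniformly bounded in Hilbert-Schmidt norm, so $\|W_j\|_{HS}\le CT$. Thus $Z=I+\beta^2W_1W_2$ satisfies $\|Z-I\|_1\le CT^{2-2\alpha}\to0$. Moreover,

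$$
d_n=\det Z\cdot\det(I+\beta^2Z^{-1}Y),\qquad Y=G_1G_2-W_1W_2.\tag{7.4}
$$

The operator $Y$ has rank at most two and norm at most $e^{CT}$. At each point of $Q_-$ it vanishes for large $n$.

By Step 1, the functions $T^{-1}\log|d_n|$ are harmonic on $Q$. By (7.4), they are uniformly bounded above and tend to zero on $Q_-$. Harnack's inequality makes them a normal family, and every limit vanishes by unique continuation.

*Step 3: exponential growth at a point of $Q_+$.* Fix $r\in Q_+$. Now $u_j$ and $l_j$ are bounded in $L^2$. The time kernels of the $W_j$ have bounded $L^1$ norms, so $\|W_j\|\le C$ and $Z^{-1}=I+O(\beta^2)$.

Regard the last determinant in (7.4) as a function of independent variables $e_1,e_2$. It is affine in each, because each enters as a rank-one perturbation. For $|e_j|\le1$ it equals $1+\beta^2\operatorname{tr}Y+O(\beta^4)$. Comparing coefficients gives the exact identity

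$$
\frac{d_n}{\det Z}=1+\beta^2(c_1e_1+c_2e_2+c_{12}e_1e_2),\tag{7.5}
$$

with

$$
c_1=[l_1,W_2u_1]+O(\beta^2),\qquad c_2=O(1),\qquad c_{12}=[l_1,u_2][l_2,u_1]+O(\beta^2).
$$

Suppose first that $\tau_0=1$. Then $c_{12}\to(2s_1)^{-2}\neq0$, so the last term of (7.5) dominates. Hence $T^{-1}\log|d_n(r)|\to2\Re s_1>0$, which contradicts Step 2.

Suppose next that $\tau_0<1$. Then the terms with $e_2$ are absent, and

$$
[l_1,W_2u_1]=\int_0^Tt\,e^{-s_1t}\,[v_1,k_{\tau_nr}(T-t)v_1]\,dt.
$$

By (7.1), and because $\beta^2=O(T^{-2\alpha})=o(T^{-\alpha-1})$,

$$
T^{\alpha+1}c_1\to-\frac{[v_1,A_{\tau_0r}^{-2}v_1]}{s_1^2\,\Gamma(-\alpha)}.\tag{7.6}
$$

Up to a nonzero factor, the numerator is the value at $w=w(r)$ of

$$
m(w)=\int_0^1\Bigl(A^{-1}_{-\tau_0\psi(w)}\sinh(wx)\Bigr)^2dx.
$$

The kernel $x_<(1+r(1-x_>))/(1+r)$ of $A_r^{-1}$ is rational in $r$, so $m$ is meromorphic in $\mathbb C$. It is not identically zero, since $m(i\pi/2)=-\frac12(2/\pi)^4$.

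We can therefore choose $r\in Q_+$ for which the limit (7.6) is nonzero. Then (7.5) gives $T^{-1}\log|d_n(r)|\to\Re s_1>0$, which again contradicts Step 2. ∎

The second case explains why unequal parameters do not help. The adjoint then has no growing mode, but its algebraic memory tail still feeds back the exponentially growing mode of the state.

**Theorem 7.4 (Divergence with two subdomains).** *Let $\alpha_*<\alpha<2$, let $T,\sigma,\kappa_1,\kappa_2>0$, and let $b_0$ be as in Lemma 7.3. For each $h_2\le b_0$ and all sufficiently small $h_1$, both DNWR and two-subdomain NNWR satisfy $\rho>1$ for every real pair $(\theta,\phi)\ne(0,0)$.*

*Proof.* For both algorithms, $h_1\mathcal S\to\sqrt{\kappa_1/\kappa_2}\,f_{h_2}$ pointwise as $h_1\to0$. The inequalities

$$
h_1|\coth(h_1w)-1|\le\frac1{\Re w},\qquad h_1|\tanh(h_1w)-1|\le\frac1{\Re w}
$$

give the bound required in (F2). Now apply Lemmas 7.3 and 5.2. ∎

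On a fixed decomposition, a small enough $\sigma$ restores convergence. The next theorem gives the exact exponential rate.

**Theorem 7.5 (Exact rate of DNWR).** *Let $1<\alpha<2$, and fix $T$, $\kappa_1$, $\kappa_2$ and $h_1\ne h_2$. Let $\bar\theta=1/(1+\sqrt{\kappa_1/\kappa_2})$ be the parameter of [1]. Then*

$$
\lim_{\sigma\to0}\sigma^{1/4}\log\rho(\bar\theta I)=\lim_{\sigma\to0}\sigma^{1/4}\log\inf_{\theta\in\mathbb R}\rho(\theta I)=-\min(h_1,h_2)\sqrt{2\sin\frac{\alpha\pi}2}.
$$

*Proof.* Let $\lambda=\min\Re\sqrt z$ over $\operatorname{spec}\mathbb L$. The point $z=\beta z_+(|\cot\gamma|)$ satisfies $\Re\sqrt z=\lambda_\alpha$. Lemmas 5.1 and 5.4 therefore give $\lambda/\lambda_\alpha\to1$.

As in [1],

$$
\mathcal S(z)-\mathcal S(\infty)=2\sqrt{\frac{\kappa_1}{\kappa_2}}\,\frac{e^{-2h_1w}-e^{-2h_2w}}{(1-e^{-2h_1w})(1+e^{-2h_2w})}.
$$

By (F1), $\log\rho(\bar\theta I)=-2\min(h_1,h_2)\lambda+O(1)$. This gives the first limit.

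For any $\theta$ and any eigenvalue $z$,

$$
\rho(\theta I)\ge\max\bigl(|1-\theta\mathcal S(z)|,\,|1-\theta\mathcal S(\infty)|\bigr)\ge\frac{|\mathcal S(z)-\mathcal S(\infty)|}{|\mathcal S(z)|+\mathcal S(\infty)}.
$$

This gives the second limit. ∎

## 8. Convergence and divergence of Neumann-Neumann Waveform Relaxation

**Theorem 8.1 (Convergence of NNWR).** *Suppose that $0<\alpha\le1$ and $N\ge2$, or that $0<\alpha\le\alpha_*$ and $N=2$. For any lengths, coefficients and $\sigma$, there is $\theta_0>0$, independent of $T$, such that $\rho(\theta I)<1$ for $0<\theta\le\theta_0$.*

*Proof.* The symbol $\mathcal S$ is continuous on the compact set $\mathcal H\cup\{\infty\}$. By (F1), it suffices to show that its eigenvalues there have positive real parts. This is clear at infinity. For $N=2$, it follows from $\mathcal S=2+F+1/F$ and $\Re F\ge0$.

Let $\alpha\le1$. By symmetry, take $0\le\arg z\le\pi/2$. Suppose $MSa=\nu a$ with $a\ne0$. Let $u_i$ solve $\kappa_iu_i''=zu_i$ with interface values $a$, and let $v_i$ solve the same equation with interface fluxes $Sa$. Integration by parts gives

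$$
a^*Sa=\sum_i\int_{\Omega_i}\bigl(\kappa_i|u_i'|^2+z|u_i|^2\bigr),\qquad
\bar\nu\,a^*Sa=\sum_i\int_{\Omega_i}\bigl(\kappa_i|v_i'|^2+z|v_i|^2\bigr).
$$

Nonzero solutions are not constant. So the first sum is nonzero, hence $Sa\neq0$, and both sums are nonzero with arguments in $[0,\pi/2)$. Therefore $\Re\nu>0$. ∎

We call the decomposition *regular* if $\kappa$ is constant and the scaled lengths are $h/2,h,\dots,h,h/2$, with $N\ge3$. Let $E$ be the matrix of order $N-1$ with ones next to the diagonal, $E_{11}=E_{N-1,N-1}=-1$, and zeros elsewhere. The half-angle formulas turn (4.1) into

$$
S=\frac{w\sqrt\kappa}{\sinh hw}(2\cosh hw-E),\qquad M=\frac{2\cosh hw+E}{w\sqrt\kappa\sinh hw}.
$$

Therefore

$$
\mathcal S(z)=4I+B\operatorname{csch}^2(h\sqrt z),\qquad B=4I-E^2.\tag{8.1}
$$

We have $0\le B\le4I$ and $B_{ii}=2$. In particular, the largest eigenvalue $b_N$ of $B$ lies in $[2,4]$.

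**Theorem 8.2 (Divergence of NNWR).** *Let $1<\alpha<2$, $T,\sigma>0$ and $N\ge3$.*

1. *Take any lengths and coefficients, and multiply all lengths by $\varepsilon$. For all small $\varepsilon$, we have $\rho>1$ for every pair $(\theta,\phi)\neq(0,0)$ common to all interfaces.*
2. *For regular decompositions, the same conclusion holds whenever $h\le h_0(\alpha,T,\sigma)$, with $h_0>0$ independent of $N$. On a fixed domain it therefore holds for all large $N$.*
3. *For regular decompositions, there is $h_0'(\alpha,T,\sigma,N)>0$ such that, for $h\le h_0'$, we have $\rho>1$ for every nonzero choice of the $2(N-1)$ parameters $\theta_i,\phi_i$.*

*Proof.* (1) The scaled decomposition has symbol $\mathcal S(\varepsilon^2z)$. As $z\to0$, the matrix $S(z)$ tends to the positive definite stiffness matrix $S_0$. With coordinate vectors $\mathbf e_i$,

$$
zM(z)\to M_0=\sum_{i=2}^{N-1}\ell_i^{-1}(\mathbf e_{i-1}+\mathbf e_i)(\mathbf e_{i-1}+\mathbf e_i)^T\ne0.
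$$

The function $z(\mathcal S(z)-\mathcal S(\infty))$ is bounded on $|\arg z|\le\gamma'$. Hence (F2) gives

$$
\varepsilon^2\mathcal S(\varepsilon^2\mathbb L)\to M_0S_0\otimes\mathbb L^{-1}.
$$

The matrix $M_0S_0$ is similar to the nonzero positive semidefinite matrix $\tilde B=S_0^{1/2}M_0S_0^{1/2}$. Apply Lemma 5.3 with $B_1=\theta\tilde B$ and $B_2=\phi\tilde B$, and then Lemma 5.2.

(2) By (8.1), the iteration has a direct summand with scalar symbol $4+b_N\operatorname{csch}^2(h\sqrt z)$. By (F2),

$$
\frac{h^2}{b_N}\Bigl(4+b_N\operatorname{csch}^2(h\sqrt{\mathbb L})\Bigr)\to\mathbb L^{-1}\qquad(h\to0),
$$

uniformly in $N$. Lemmas 5.3 and 5.2 thus apply along every sequence $(h_n,N_n)$ with $h_n\to0$.

(3) For fixed $N$, we have $h^2\mathcal S(\mathbb L)\to B\otimes\mathbb L^{-1}$. The operator $\Theta(B\otimes\mathbb L^{-1})$ has the same nonzero eigenvalues as $\mathcal B\mathbb L^{-1}$, where

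$$
B_1=B^{1/2}\operatorname{diag}(\theta_i)B^{1/2},\qquad B_2=B^{1/2}\operatorname{diag}(\phi_i)B^{1/2}.
$$

For nonzero $\Theta\ge0$, these matrices are positive semidefinite, and their traces add up to $2\sum_i(\theta_i+\phi_i)>0$. Lemmas 5.3 and 5.2 finish the proof. ∎

For small $\sigma$ and a single parameter, the transition to divergence takes place at scaled lengths of order $\sigma^{1/4}$.

**Theorem 8.3.** *Let $1<\alpha<2$, and take a regular decomposition with any $N\ge3$.*

1. *For all $T$ and $\sigma$, we have $\rho(\frac14I)\le\operatorname{csch}^2(h\lambda_\alpha)$. This is less than $1$ if $h^2\ge2\sqrt\sigma/\sin(\alpha\pi/2)$.*
2. *There is $\sigma_0(\alpha)>0$ such that, if $\sigma\le\sigma_0T^{2\alpha}$ and $h^2\le\frac15|\cos(\alpha\pi/2)|\sqrt\sigma$, then $\rho(\theta I)>1$ for every real $\theta\ne0$.*

*Proof.* Part 1 follows from (8.1), (F1), Lemma 5.1 and $|\sinh u|\ge\sinh\Re u$.

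For part 2, note that $|z_+(1)|=\sqrt2$ and $\Re(1/z_+(1))=c/2$. If $\sigma_0$ is small enough, Lemma 5.4 gives an eigenvalue $z$ of $\mathbb L$ with

$$
|z|\le2\beta,\qquad\Re(1/z)\le-\frac{2|c|}{5\beta}.
$$

Then $u=h\sqrt z$ satisfies $|u|<1$ and $\Re u^{-2}\le-2$.

In the expansion $\operatorname{csch}^2u=\sum_{k\in\mathbb Z}(u-i\pi k)^{-2}$, every term with $k\ne0$ has negative real part. Hence $\Re(4+b_N\operatorname{csch}^2u)<0$, and (F1) settles $\theta>0$. For $\theta<0$, we have $\rho\ge1-4\theta>1$. ∎

**Remark 8.4.** The divergence comes from the coupling of state and adjoint. The uncoupled operator $\mathbb D$ has empty spectrum. By (F1), the uncontrolled iterations with $\Theta=\mathcal S(\infty)^{-1}$ have spectral radius zero on every decomposition in Theorems 7.4 and 8.2, in agreement with [4].

## 9. Conclusions

For the continuous 1D control problem, constant relaxation gives convergence on every decomposition exactly when $\alpha\le1$ for NNWR with three or more subdomains, and exactly when $\alpha\le\alpha_*$ for the two-subdomain algorithms. Neither threshold depends on the time window or on the regularization parameter. Separate parameters for the state, the adjoint and the interfaces do not move them. Our results do not address a fixed time discretization, iteration-dependent parameters, Krylov acceleration or coarse corrections.

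## References

1. S. Sana and B. C. Mandal, *Optimal control of a subdiffusion model using Neumann-Neumann and Dirichlet-Neumann waveform relaxation algorithms*, arXiv:2404.13283, 2024.
2. M. J. Gander, F. Kwok and B. C. Mandal, *Dirichlet-Neumann and Neumann-Neumann waveform relaxation algorithms for parabolic problems*, Electron. Trans. Numer. Anal. 45 (2016), 424–456.
3. P. Birken, M. J. Gander, N. Kotarsky and L.-D. Lu, *Dirichlet-Neumann waveform relaxation for heterogeneous heat equations: continuous and time-discrete $L^2$ analysis*, arXiv:2606.29987, 2026.
4. S. Sana and B. C. Mandal, *Dirichlet-Neumann and Neumann-Neumann waveform relaxation algorithms for heterogeneous sub-diffusion and diffusion-wave equations*, Comput. Math. Appl. 150 (2023), 102–124; see also arXiv:2212.12366.
5. M. J. Gander, F. Kwok and B. C. Mandal, *Convergence of substructuring methods for elliptic optimal control problems*, in Domain Decomposition Methods in Science and Engineering XXIV, Springer.
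6. M. J. Gander and L.-D. Lu, *Dirichlet-Neumann and Neumann-Neumann methods for elliptic control problems*, arXiv:2308.12764, 2023.
7. M. J. Gander and L.-D. Lu, *New time domain decomposition methods for parabolic optimal control problems I, II*, arXiv:2308.12907 and arXiv:2401.15522.
8. G. Ciaramella, L. Halpern and L. Mechelli, *Convergence analysis and optimization of a Robin Schwarz waveform relaxation method for time-periodic parabolic optimal control problems*, J. Comput. Phys. 496 (2024), 112572.
9. A. G. Kulikovskii, *On the stability of homogeneous states*, J. Appl. Math. Mech. 30 (1966), 180–187.
10. H. Widom, *Eigenvalue distribution of nonselfadjoint Toeplitz matrices and the asymptotics of Toeplitz determinants in the case of nonvanishing index*, Oper. Theory Adv. Appl. 48 (1990), 387–421.
11. I. I. Hirschman, *The spectra of certain Toeplitz matrices*, Illinois J. Math. 11 (1967), 145–159.
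12. M. Haase, *The Functional Calculus for Sectorial Operators*, Birkhäuser, 2006.
13. T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, 1976.
14. B. Simon, *Trace Ideals and Their Applications*, 2nd ed., AMS, 2005.
15. L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 1983.
16. M. Kac, W. L. Murdock and G. Szegő, *On the eigen-values of certain Hermitian forms*, J. Rational Mech. Anal. 2 (1953), 767–800.
17. T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.
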